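# Optimal Visit Frequencies for Sequential Split Learning on Unbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Split Learning (SSL) relays one model through $M$ clients, visiting each once per round. For equally weighted clients, Li and Lyu proved a guarantee whose heterogeneity term is $M$ times smaller than that of Federated Averaging (FedAvg). We determine how far such guarantees can be improved for arbitrary client weights $p_m\le 1/2$. For strongly convex and general convex objectives, the optimal frequency of visits to client $m$ is proportional to $\min\{p_m/\theta,\sqrt{p_m/\theta}\}$, where $\theta$ is the normalized target accuracy. Our lower bound holds for every subset of clients, under any order, any numbers of local steps and any learning rates up to $2/L$. One randomized schedule matches it for all subsets at once.

With one visit per client per round, the factor $M$ falls to $1/\max_m p_m$. With the optimal frequencies, imbalance never hurts. For weights $p_m\asymp m^{-a}$ with $1<a<2$, strongly convex problems take $\Theta(\varepsilon^{-1/a})$ visits, and no algorithm of any kind has a better exponent. For $a>2$, sequential training saturates at $\Theta(\varepsilon^{-1/2})$.

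## 1 Introduction

Federated Learning and Split Learning train a shared model on data that stay with $M$ clients (McMahan et al., 2017; Gupta and Raskar, 2018). When the local datasets differ in size, the problem is

$$
\min_{x\in\mathbb R^d}\Big\{F(x):=\sum_{m=1}^M p_mF_m(x)\Big\},\qquad p_1\ge\dots\ge p_M>0,\qquad \sum_m p_m=1, \tag{1}
$$

where $F_m$ is the local objective of client $m$ and $p_m$ is its share of the data. FedAvg trains the clients in parallel and averages their models. SSL passes a single model from client to client in a random order.

**Motivation.** Li and Lyu (2023) analyzed the case $p_m=1/M$. For strongly convex objectives, the heterogeneity term after $R$ rounds is $\tilde{\mathcal O}(L\zeta_*^2/(\mu^2MR^2))$ for SSL and $\tilde{\mathcal O}(L\zeta_*^2/(\mu^2R^2))$ for FedAvg. They remark that the objective extends to the weighted case, and their detailed protocol gives each client its own number of local steps. However, a large client that takes many consecutive steps pulls the model far toward its own optimum. This raises two questions. How much of the factor $M$ survives? What is the best that sequential training can do if some clients are visited more often than others?

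**Our focus: the number of visits.** A *sequential run* is any finite sequence

$$
y_{t+1}=y_t-\eta_t\nabla f_{m_t}(y_t;\xi_t),\qquad y_0=x^0,\qquad 0<\eta_t\le 2/L, \tag{2}
$$

where $\nabla f_m(\cdot\,;\xi)$ is a stochastic gradient of $F_m$. Its output is any convex combination of the $y_t$. A *visit* is a block of consecutive steps at one client, and its *budget* is the sum of their learning rates. Each visit requires one transfer of the client-side model. A round of SSL consists of $M$ visits.

**Update rule of square-root SSL.** Algorithm 1 changes only which client is visited and for how long. It stores no gradients and uses no control variates. For $p_m=\theta=1/M$, it is ordinary SSL.

> **Algorithm 1: Square-root SSL**
>
> **Parameters:** threshold $\theta\in(0,1]$, effective learning rate $\tilde\eta$, largest local learning rate $\eta\le\tilde\eta$.
>
> Call client $m$ *heavy* if $p_m\ge\theta$. Pack the other clients into *bundles* of weight at most $\theta$, merging until at most one bundle has weight at most $\theta/2$.
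>
> For $r=0,\dots,R-1$, with all draws independent:
>
> 1. Each heavy client sets $\nu_m=\lceil\sqrt{p_m/\theta}\,\rceil$ and draws $\omega_m$ uniformly from $(0,1)$. It books visits with stamps $(j+\omega_m)/\nu_m$, $j=0,\dots,\nu_m-1$, each with budget $\tilde\eta p_m/\nu_m$.
> 2. Each bundle selects at most one member, choosing $m$ with probability $p_m/\theta$. That member books one visit, with a uniform stamp in $(0,1)$ and budget $\tilde\eta\theta$.
> 3. Starting from $x^r$, serve the visits in increasing order of stamps. A visit with budget $\tau$ runs $K=\lceil\tau/\eta\rceil$ SGD steps with learning rate $\tau/K$. Call the result $x^{r+1}$.
>
> **Output:** $\bar x^R=\frac1R\sum_{r=0}^{R-1}x^r$.

## 2 Contributions

**Brief literature review.** The closest work is Li and Lyu (2025). They match their SSL upper bounds in the convex cases, for equal weights, uniformly random orders, sufficiently many rounds and a constant learning rate $\eta\lesssim1/(LMK)$.

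With one exact gradient step per visit, SSL is Random Reshuffling. Upper bounds for it are due to Mishchenko et al. (2020), and lower bounds to Rajput et al. (2020) and Cha et al. (2023). Cha et al. also prove $\Omega(L\zeta_*^2/(\mu^2M^2R^2))$ for arbitrary permutations. Liu (2026) gives upper and lower bounds across the transition between the SGD and reshuffling rates. All these lower bounds use equal weights, equal visit counts and constant learning rates.

Unbalanced data have been studied for parallel training (Wang et al., 2020; Horváth et al., 2022). Mishchenko et al. (2022) duplicate components before reshuffling to equalize their smoothness. We know of no earlier characterization of sequential training for general weights.

**Challenges.** Once visit counts are free, a lower bound cannot rely on rounds or on a random permutation. It must cover runs that neglect small clients, use one client in place of another, or take a long step whenever the model passes near the optimum. An upper bound must interleave clients whose frequencies differ by orders of magnitude.

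**Contributions.**

- We prove a lower bound on the number of visits to every set of clients, valid for every sequential run (Theorem 2). Algorithm 1 matches it for all sets simultaneously (Corollary 1).
- We show that with one visit per client per round, the factor $1/M$ in the SSL guarantee becomes $p_1$, up to constants and logarithms (Corollary 2).
- For power-law weights, we find a transition at exponent $2$. Below it, Algorithm 1 has the optimal dependence on the accuracy among all algorithms (Section 4).

## 3 Convergence theory

In the **strongly convex case**, every $F_m$ is $\mu$-strongly convex and $\kappa=L/\mu$. In the **general convex case**, every $F_m$ is convex.

### 3.1 Assumptions

We assume that $F$ has a minimizer $x^*$ with $\|x^0-x^*\|\le D$, and write $F^*=F(x^*)$. The remaining assumptions are the weighted forms of those of Li and Lyu (2023).

**Assumption 1 (Smoothness).** Every $\nabla F_m$ is $L$-Lipschitz.

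**Assumption 2 (Stochasticity).** Given the past and the visits booked so far, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** $\sum_m p_m\|\nabla F_m(x^*)\|^2\le\zeta_*^2$, where $\zeta_*>0$.

For a target accuracy $\varepsilon$, define

$$
\theta=\frac{L\varepsilon}{\zeta_*^2},\qquad
\Gamma=\begin{cases}\kappa&\text{strongly convex},\\ LD^2/\varepsilon&\text{general convex},\end{cases}\qquad
b(s)=\min\{s,\sqrt s\}. \tag{3}
$$

Our results are stated in terms of

$$
n_m=\Gamma\,b(p_m/\theta),\qquad n(S)=\sum_{m\in S}n_m .
$$

### 3.2 Convergence analysis of square-root SSL

**Theorem 1.** *Let Assumptions 1–3 hold and let every $F_m$ be convex. For any threshold $\theta\in(0,1]$, Algorithm 1 with $\tilde\eta=1/(18L)$ satisfies*

$$
\mathbb E[F(\bar x^R)-F^*]\le\frac{18LD^2}{R}+\frac{\theta\zeta_*^2}{4L}+9\eta\sigma^2 .
$$

*It visits client $m$ at most $2R\,b(p_m/\theta)$ times in expectation.*

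**Corollary 1.** *Let $\varepsilon\le\min\{\zeta_*^2/L,\,LD^2\}$. Expected error $\varepsilon$ is attained with the following expected number of visits to each client $m$.*

- ***Strongly convex*** *(with restarts):*
$$
\mathcal O\Big(n_m+\kappa p_m\log_+\frac{\mu LD^2}{\zeta_*^2}\Big),\qquad n_m=\min\Big\{\frac{p_m\zeta_*^2}{\mu\varepsilon},\ \frac{\sqrt{Lp_m}\,\zeta_*}{\mu\sqrt\varepsilon}\Big\}.
$$
- ***General convex:***
$$
\mathcal O(n_m),\qquad n_m=\min\Big\{\frac{p_m\zeta_*^2D^2}{\varepsilon^2},\ \frac{\sqrt{Lp_m}\,\zeta_*D^2}{\varepsilon^{3/2}}\Big\}.
$$

Here $\mathcal O$ hides absolute constants and $\log_+=\max\{\log,0\}$. The logarithmic term is a start-up cost independent of $\varepsilon$. Since $n_m\ge\kappa p_m/\sqrt\theta$, it is absorbed for all clients once $\varepsilon$ is small.

### 3.3 Lower bound for sequential training

Our main result shows that these counts are necessary.

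**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $p_1\le1/2$, and suppose that one of these conditions holds:*

- ***Strongly convex:*** *$\kappa\ge32$ and $\varepsilon\le\mu D^2/8$.*
- ***General convex:*** *$\varepsilon\le LD^2/256$.*

*For every set $S$ of clients, there is an instance of the corresponding case, satisfying Assumptions 1–3 with exact gradients, on which every sequential run whose output has error at most $\varepsilon$ makes at least*

$$
c\,n(S)-1
$$

*visits to clients in $S$.*

The instance is fixed before the run. The order, the learning rates and the averaging weights may therefore be chosen with full knowledge of the objectives. Randomized methods are covered too: if the expected error is at most $\varepsilon/2$, Markov's inequality shows that the bound holds with probability at least $1/2$.

**Optimal complexity.** Take $S$ to be all clients. In the common range of the two results, the optimal number of visits is

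$$
\Theta\Big(\Gamma\sum_{m=1}^M\min\Big\{\frac{p_m}{\theta},\sqrt{\frac{p_m}{\theta}}\Big\}\Big), \tag{4}
$$

apart from the start-up cost. Other choices of $S$ show that there is no trade-off between clients. Even unlimited visits outside $S$ cannot reduce the order of the number needed inside $S$.

**Effect of local steps.** The noise $\sigma$ does not appear in (4), because it can be averaged out within visits. In the general convex case, Corollary 1 uses $\mathcal O(\sum_m n_m+\sigma^2D^2/\varepsilon^2)$ local steps in expectation. Theorem 2 allows any number of local steps, so further steps cannot replace visits.

### 3.4 SSL vs FedAvg on unbalanced data

**Corollary 2.** *Assume the conditions of Theorem 2 and $\theta\le p_1$. A sequential run that visits each client at most once per round needs at least $c\,\Gamma\sqrt{p_1/\theta}-1$ rounds in the worst case. SSL with uniformly random orders and budgets proportional to $p_m$ needs $\tilde{\mathcal O}(\Gamma\sqrt{p_1/\theta})$ rounds, using restarts in the strongly convex case.*

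In the strongly convex case, this corresponds to the heterogeneity term

$$
\tilde\Theta\Big(p_1\cdot\frac{L\zeta_*^2}{\mu^2R^2}\Big).
$$

With exact gradients, FedAvg is unchanged when a client is replaced by identical copies that share its weight. For rational weights, it therefore keeps the term $\tilde{\mathcal O}(L\zeta_*^2/(\mu^2R^2))$ of Li and Lyu (2023, Theorem 2). **The advantage of SSL over this guarantee is $1/p_1$.** If one client holds a tenth of the data, the advantage does not grow with $M$.

**Table 1.** Total visits in the strongly convex case with $\sigma=0$. Constants and logarithms are omitted.

| Method | Weights | Visits | Source |
|---|---|---|---|
| FedAvg (upper bound) | rational | $\kappa M/\sqrt\theta$ | Li and Lyu (2023) |
| SSL, $\theta\le1/M$ | equal | $\kappa\sqrt{M/\theta}$ | Li and Lyu (2023, 2025) |
| One visit per client per round, $\theta\le p_1$ | $p_1\le1/2$ | $\kappa M\sqrt{p_1/\theta}$ | Corollary 2 |
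| Best sequential run, $\theta\le1$ | $p_1\le1/2$ | $\kappa\sum_m b(p_m/\theta)$ | Corollary 1, Theorem 2 |

## 4 Analysis of the counterintuitive effect of imbalance

Imbalance slows ordinary SSL, since $p_1\ge1/M$. Yet $b$ is concave, so (4) is largest at equal weights. Under the best schedule, balanced data are the hardest case.

**Intuition.** Assumption 3 allows $\|\nabla F_m(x^*)\|^2$ to be of order $\zeta_*^2/p_m$. With $\nu\ge1$ evenly spaced visits per round, client $m$ causes a squared displacement of order $\tilde\eta^2\zeta_*^2p_m/\nu^2$. If it is instead sampled with probability $\nu<1$, it causes a variance of order $\tilde\eta^2\zeta_*^2p_m/\nu$. Equating these to $\tilde\eta^2\zeta_*^2\theta$ gives $\nu=b(p_m/\theta)$. A heavy client with four times the data should be visited twice as often, for twice as long.

**Power-law populations.** For heavy-tailed weights, the gain changes the exponent of the rate.

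**Corollary 3.** *Consider the strongly convex case with fixed $\mu,L,\zeta_*,D$ and $\kappa\ge32$. Fix $a>1$ and $c_1,c_2>0$. Suppose that $c_1m^{-a}\le p_m\le c_2m^{-a}$, $p_1\le1/2$ and $M\ge\varepsilon^{-1/a}$. As $\varepsilon\to0$, the optimal expected number of visits is*

$$
\begin{cases}\Theta(\varepsilon^{-1/a}),&1<a<2,\\ \Theta(\varepsilon^{-1/2}\log(1/\varepsilon)),&a=2,\\ \Theta(\varepsilon^{-1/2}),&a>2,\end{cases}
$$

*with constants independent of $M$.*

On the same populations, ordinary SSL needs $\Omega(M\varepsilon^{-1/2})$ visits. The standard SGD guarantee for independently sampled clients is $\mathcal O(\varepsilon^{-1})$.

The next bound applies to arbitrary algorithms.

**Proposition 1.** *Suppose that an algorithm accesses $F_m$ only by contacting client $m$, and that a contact reveals the whole function. Suppose also that on every instance it contacts at most $N$ distinct clients in expectation, where $N\le M/2$ is a positive integer. Then on some strongly convex instance satisfying Assumptions 1–3, its expected error is at least*

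$$
\tfrac14\,p_{2N}\min\{\mu D^2,\ \zeta_*^2/\mu\}.
$$

In the setting of Corollary 3, every algorithm thus needs $\Omega(\varepsilon^{-1/a})$ contacts. **For $1<a<2$, relaying a single model achieves the same exponent as downloading entire local datasets.**

## 5 Conclusion

We have determined how often sequential training must visit each client, for convex objectives and any weights at most $1/2$. The gain over FedAvg proved for balanced data shrinks to $1/p_1$ when all clients are visited equally often. Square-root frequencies for large clients, combined with proportional sampling of small ones, remove this loss and are optimal among sequential runs.

# Appendix

## A Notations and basic inequalities

Translate so that $x^*=0$. Put

$$
g_m=\nabla F_m(0),\qquad G_m(y)=F_m(y)-F_m(0)-\langle g_m,y\rangle .
$$

Then $\sum_mp_mg_m=0$ and $\sum_mp_mG_m=F-F^*$. Each $G_m$ is convex and $L$-smooth, with minimum $G_m(0)=0$.

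A convex $L$-smooth function $G$ satisfies the standard inequality

$$
G(x)\ge G(y)+\langle\nabla G(y),x-y\rangle+\tfrac1{2L}\|\nabla G(x)-\nabla G(y)\|^2 .
$$

Taking either point to be $0$ gives $\|\nabla G_m(y)\|^2\le2LG_m(y)$ and

$$
\langle\nabla G_m(y),y\rangle\ge G_m(y)+\tfrac1{2L}\|\nabla G_m(y)\|^2. \tag{5}
$$

Smoothness and Young's inequality then give

$$
G_m(x)\le G_m(y)+\tfrac1{2L}\|\nabla G_m(y)\|^2+L\|x-y\|^2\le2G_m(y)+L\|x-y\|^2. \tag{6}
$$

Finally, for $k\ge1$,

$$
b(s)/k\le b(s/k)\le b(s)/\sqrt k. \tag{7}
$$

## B Proofs of Theorem 1 and Corollary 1

Consider one round, with iterates $y_0=x,\dots,y_n=x^+$. Its *plan* is the random list $(m_t,\eta_t)_{t<n}$, drawn at the start of the round independently of the past. Expectations are conditional on $x$. Define

$$
U_t=\sum_{l<t}\eta_lg_{m_l},\qquad \mathcal U=\mathbb E\sum_{t<n}\eta_t\|U_t\|^2 .
$$

### B.1 Finding the recursion

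**Lemma 1.** *Let $\eta_t\le\eta\le\tilde\eta\le1/(18L)$. Suppose that the total budget never exceeds $3\tilde\eta$, and that the expected total budget of client $m$ is $\tilde\eta p_m$. Then*

$$
\mathbb E\|x^+\|^2\le\|x\|^2-\tilde\eta\,(F(x)-F^*)+6L\,\mathcal U+2\,\mathbb E\|U_n\|^2+9\tilde\eta\eta\sigma^2 .
$$

*Proof.* Let $e_t$ be the gradient noise, and put

$$
\phi_t=\nabla G_{m_t}(y_t),\qquad w_t=y_t+U_t,\qquad \mathcal P=\mathbb E\sum_t\eta_t\|\phi_t\|^2 .
$$

Then $w_{t+1}=w_t-\eta_t(\phi_t+e_t)$. Expand the square and use (5), the bound $\eta_t\le1/(4L)$, and

$$
-2\langle\phi_t,U_t\rangle\le\tfrac1{4L}\|\phi_t\|^2+4L\|U_t\|^2 .
$$

Summing over $t$ gives

$$
\mathbb E\|w_n\|^2\le\|x\|^2-2\,\mathbb E\sum_t\eta_tG_{m_t}(y_t)-\frac{\mathcal P}{2L}+4L\,\mathcal U+\tilde\eta\eta\sigma^2. \tag{8}
$$

By Cauchy–Schwarz and the orthogonality of the noise terms, for every $t\le n$,

$$
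\mathbb E\big[\|w_t-x\|^2\mid\text{plan}\big]\le6\tilde\eta\,\mathbb E\Big[\sum_l\eta_l\|\phi_l\|^2\,\Big|\,\text{plan}\Big]+6\tilde\eta\eta\sigma^2. \tag{9}
$$

We have $y_t-x=(w_t-x)-U_t$ and $2L\sum_t\eta_t\le1/3$. Hence

$$
L\,\mathbb E\sum_t\eta_t\|y_t-x\|^2\le2\tilde\eta\mathcal P+2\tilde\eta\eta\sigma^2+2L\,\mathcal U .
$$

The budget condition gives $\mathbb E\sum_t\eta_tG_{m_t}(x)=\tilde\eta(F(x)-F^*)$. By (6),

$$
-2\,\mathbb E\sum_t\eta_tG_{m_t}(y_t)\le-\tilde\eta(F(x)-F^*)+2\tilde\eta\mathcal P+2\tilde\eta\eta\sigma^2+2L\,\mathcal U. \tag{10}
$$

The same condition gives $\mathbb EU_n=0$. Since $x^+=w_n-U_n$,

$$
\begin{aligned}
\mathbb E\|x^+\|^2&=\mathbb E\|w_n\|^2-2\,\mathbb E\langle w_n-x,U_n\rangle+\mathbb E\|U_n\|^2\\
&\le\mathbb E\|w_n\|^2+\mathbb E\|w_n-x\|^2+2\,\mathbb E\|U_n\|^2 .
\end{aligned}
$$

Substitute (8)–(10). The coefficient of $\mathcal P$ is $8\tilde\eta-1/(2L)\le0$, which proves the lemma. ∎

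### B.2 Bounding the client drift

**Lemma 2.** *A round of Algorithm 1 meets the budget conditions of Lemma 1, and*

$$
\mathbb E\|U_n\|^2\le\tilde\eta^2\theta\zeta_*^2,\qquad \mathcal U\le5\tilde\eta^3\theta\zeta_*^2 .
$$

*Proof.* The expected budget of client $m$ is $\tilde\eta p_m$ by construction. If the bundles have total weight $q$, there are at most $2q/\theta+1$ of them. The total budget is therefore at most $\tilde\eta(1-q+2q+\theta)\le3\tilde\eta$.

Call each heavy client and each bundle a *unit*. For a unit $C$ and $s\in[0,1]$, define

$$
X_C(s)=\sum_{\substack{\text{visits of }C\\\text{with stamp}<s}}(\text{budget})\cdot g_{\text{client}}\;-\;\tilde\eta s\sum_{m\in C}p_mg_m .
$$

For fixed $s$, these vectors are independent and centered. Moreover,

$$
\mathbb E\|X_C(s)\|^2\le\tilde\eta^2\theta\sum_{m\in C}p_m\|g_m\|^2. \tag{11}
$$

For a heavy client, this holds because the number of stamps below $s$ is within $1$ of $\nu_ms$, and $(p_m/\nu_m)^2\le\theta p_m$. For a bundle, the variance is at most the uncentered second moment, which is at most $\sum_{m\in C}(p_m/\theta)\tilde\eta^2\theta^2\|g_m\|^2$. Since $U_n=\sum_CX_C(1)$, the first claim follows.

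Now condition on the draws of one unit $C$. Consider a step $t$ in a visit to $m\in C$ with stamp $s$. Then

$$
U_t=\sum_{C'\ne C}X_{C'}(s)+Y,\qquad Y=\tau' g_m-\tilde\eta s\sum_{m'\in C}p_{m'}g_{m'},
$$

where $\tau'$ is the budget that $C$ has spent before this step. The quantities $s$, $Y$ and $\eta_t$ are fixed by the conditioning.

For a heavy client, $|\tau'-\tilde\eta sp_m|\le\tilde\eta p_m/\nu_m$, so $\|Y\|^2\le\tilde\eta^2\theta\zeta_*^2$. For a bundle, Cauchy–Schwarz gives

$$
\|Y\|^2\le2\tilde\eta^2\theta^2\|g_m\|^2+2\tilde\eta^2\theta\zeta_*^2 .
$$

In both cases, (11) bounds the conditional mean of $\|U_t\|^2$ by $\tilde\eta^2\theta(3\zeta_*^2+2\|g_m\|^2)$. Multiplying by $\eta_t$, summing and taking expectations gives

$$
\mathcal U\le\sum_m\tilde\eta p_m\cdot\tilde\eta^2\theta\,(3\zeta_*^2+2\|g_m\|^2)\le5\tilde\eta^3\theta\zeta_*^2 .\qquad∎
$$

### B.3 Tuning the parameters

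*Proof of Theorem 1.* Combine Lemmas 1 and 2, sum over the rounds, and use the convexity of $F$:

$$
\mathbb E[F(\bar x^R)-F^*]\le\frac{D^2}{\tilde\eta R}+30L\tilde\eta^2\theta\zeta_*^2+2\tilde\eta\theta\zeta_*^2+9\eta\sigma^2. \tag{12}
$$

For $\tilde\eta=1/(18L)$, the two middle terms total $11\theta\zeta_*^2/(54L)\le\theta\zeta_*^2/(4L)$. In each round, a heavy client has $\nu_m\le2\sqrt{p_m/\theta}$ visits, and any other client has $p_m/\theta$ visits in expectation. ∎

*Proof of Corollary 1.* In the general convex case, take $\theta$ from (3) and

$$
R=\lceil36LD^2/\varepsilon\rceil,\qquad \eta=\min\{\tilde\eta,\ \varepsilon/(36\sigma^2)\}.
$$

Theorem 1 gives error at most $\varepsilon$ with $\mathcal O(n_m)$ visits to client $m$. The expected number of steps exceeds the expected number of visits by at most $R\tilde\eta/\eta$. Since $\sum_mn_m\ge\Gamma$, this gives the step count stated in Section 3.3.

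In the strongly convex case, put $\varepsilon_j=2^j\varepsilon$, and let $J\ge1$ be minimal with $\varepsilon_J\ge\mu D^2/2$. Run stages $j=J-1,\dots,0$, each starting from the previous output, with

$$
R=\lceil144\kappa\rceil,\qquad \theta_j=\min\{1,2^j\theta\},\qquad \eta=\min\{\tilde\eta,\ \varepsilon_j/(36\sigma^2)\}.
$$

Suppose that stage $j$ starts at mean squared distance at most $4\varepsilon_j/\mu$, as the first stage does. By Theorem 1, it ends with expected error at most $\varepsilon_j$. Strong convexity then bounds the mean squared distance by $2\varepsilon_j/\mu$, which continues the induction.

By (7), the stages with $2^j\theta\le1$ visit client $m$ a total of $\mathcal O(n_m\sum_j2^{-j/2})=\mathcal O(n_m)$ times in expectation. There are $\mathcal O(\log_+(\mu LD^2/\zeta_*^2))$ other stages, and each contributes $\mathcal O(\kappa p_m)$. ∎

## C Proof of Theorem 2

We prove the strongly convex case first. The instance has one fast coordinate per group of clients, which records how far that group is ahead of or behind its share of the budget. It also has one slow coordinate, which can decrease only while the fast coordinates are small. Keeping them small requires frequent visits.

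### C.1 Grouping the clients

Fix a nonempty set $S$, and put

$$
P=\sum_{m\in S}p_m,\qquad A=10^{11},\qquad \lambda=\min\Big\{\frac L8,\frac{P\zeta_*^2}{4A\varepsilon}\Big\},\qquad \vartheta=\frac{A\lambda\varepsilon}{\zeta_*^2}\le\frac P4 .
$$

We prove the claim with $c=1/(32A)$. Since $b(s)\le s$,

$$
n(S)\le P\zeta_*^2/(\mu\varepsilon). \tag{13}
$$

If $\lambda<4\mu$, then $\kappa\ge32$ and (13) give $n(S)<16A$, and there is nothing to prove. Assume from now on that $\lambda\ge4\mu$.

Partition the clients into groups as follows.

1. Each client in $S$ with $p_m\ge\vartheta$ forms its own group.
2. Collect the other clients of $S$ greedily into groups of weight in $[\vartheta,2\vartheta)$, until less than $\vartheta$ remains.
3. Start all remaining clients, inside or outside $S$, as singletons. Merge two of these groups whenever their total weight is at most $1/2$.

Step 3 leaves at most three groups, since four would have total weight above $1$. Every group $j$ has weight $q_j\le1/2$.

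Let $\mathcal J$ be the set of groups from steps 1 and 2. It is nonempty because $P\ge4\vartheta$. Put

$$
H=\sum_{j\in\mathcal J}\sqrt{q_j},\qquad Q=\sum_{j\in\mathcal J}q_j\le\min\{1,H\}.
$$

Then

$$
1\le|\mathcal J|\le\frac H{\sqrt\vartheta},\qquad \sum_{m\in S}b(p_m/\vartheta)\le\frac{3H}{\sqrt\vartheta}. \tag{14}
$$

For the last inequality, a group $j\in\mathcal J$ contributes at most $2\sqrt{q_j/\vartheta}$ to the sum, and the rest of $S$ contributes at most $1$.

### C.2 Constructing the objectives

Set $c_j=1$ for $j\in\mathcal J$ and $c_j=Q$ for the other groups. Define

$$
Z=\sum_jc_j\sqrt{q_j}\le H+\sqrt3\,Q\le3H,\qquad \gamma_j=\zeta_*\Big(\frac{c_j}{Z\sqrt{q_j}}\Big)^{1/2}.
$$

Then $\sum_jq_j\gamma_j^2=\zeta_*^2$.

Write $x=(u,z)$, where $u$ has one coordinate per group and $z\in\mathbb R$. Let $\alpha=\sqrt{\mu/\lambda}$, and let $\mathcal C=\{(u,z):\|u\|\le\alpha z\}$. For a client $m$ in group $i$, define

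$$
F_m(u,z)=\frac\lambda2\|u\|^2+\frac\mu2z^2+\frac{\lambda+\mu}2\operatorname{dist}\big((u,z),\mathcal C\big)^2-\sum_j\gamma_j\big(\mathbf 1\{j=i\}-q_j\big)u_j. \tag{15}
$$

Half the squared distance to a closed convex set is convex and $1$-smooth. Hence $F_m$ is $\mu$-strongly convex and $(2\lambda+\mu)$-smooth, and $2\lambda+\mu\le L$.

The linear terms cancel in $F$. Thus $x^*=0$, $F^*=0$ and $F(u,z)\ge\mu z^2/2$. Assumption 3 holds because

$$
\sum_mp_m\|\nabla F_m(0)\|^2=\sum_jq_j(1-q_j)\gamma_j^2\le\zeta_*^2 .
$$

Start at $u_0=0$ and $z_0=\sqrt{8\varepsilon/\mu}\le D$.

For $z>0$, the distance to $\mathcal C$ is $(\|u\|-\alpha z)_+/\sqrt{1+\alpha^2}$. The third term of (15) is then $\frac\lambda2(\|u\|-\alpha z)_+^2$.

Fix any sequential run, and let $i_t$ be the group used at step $t$. Put

$$
\rho_t=(\|u_t\|-\alpha z_t)_+,\qquad v_{t,j}=u_{t,j}/\gamma_j .
$$

The updates are

$$
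z_{t+1}=(1-\eta_t\mu)z_t+\eta_t\alpha\lambda\rho_t, \tag{16}
$$

$$
v_{t+1,j}=(1-\eta_t\lambda_t)v_{t,j}+\eta_t\big(\mathbf 1\{j=i_t\}-q_j\big). \tag{17}
$$

Here $\lambda_t=\lambda(1+\rho_t/\|u_t\|)\in[\lambda,2\lambda]$, with $\lambda_t=\lambda$ when $u_t=0$. We have $\eta_t\lambda_t\le1/2$ and $\eta_t\mu\le1/16$. Induction therefore gives $z_t>0$ and $|v_{t,j}|\le1/\lambda$ for all $t$ and $j$.

We measure the fast coordinates by

$$
\Lambda_t=\sum_jc_j|v_{t,j}|\le\|u_t\|\Big(\sum_j\frac{c_j^2}{\gamma_j^2}\Big)^{1/2}=\frac{Z\|u_t\|}{\zeta_*}\le\frac{3H\|u_t\|}{\zeta_*}. \tag{18}
$$

Finally, set

$$
\beta=\frac{\sqrt\vartheta}{40\lambda},\qquad \bar\Lambda=\frac{\beta H}{164}.
$$

### C.3 Finding a long interval with small drift

**Lemma 3.** *If the output has error at most $\varepsilon$, there are a number $T\ge1/(4\mu)$ and an interval of steps $I=[t_0,t_2)$ such that*

$$
\sum_{t\in I}\eta_t\ge\frac T2,\qquad \sum_{t\in I}\eta_t\Lambda_t\le T\bar\Lambda,\qquad \Lambda_{t_2}\le4\bar\Lambda .
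$$

*Proof.* If every $z_t$ exceeded $z_0/2$, every convex combination of the iterates would have error above $\mu z_0^2/8=\varepsilon$. So there is a first index $t_1$ with $z_{t_1}\le z_0/2$. Let $t_0$ be the last earlier index with $z_{t_0}\ge z_0$.

By (16), $z_{t_0}\le2z_{t_0+1}<2z_0$. Hence $z_t\le2z_0$ throughout $[t_0,t_1)$. Let $T=\sum\eta_t$, where this sum and the sums below run over $[t_0,t_1)$. Summing (16) gives

$$
-\frac{z_0}2\ge z_{t_1}-z_{t_0}\ge-2\mu z_0T+\alpha\lambda\sum\eta_t\rho_t .
$$

It follows that $T\ge1/(4\mu)$. Since $\mu=\alpha^2\lambda$, it also follows that $\sum\eta_t\rho_t\le2\alpha z_0T$. Using $\|u_t\|\le\rho_t+\alpha z_t$, we get $\sum\eta_t\|u_t\|\le4\alpha z_0T$. By (18),

$$
\frac1T\sum\eta_t\Lambda_t\le\frac{12H}{\zeta_*}\sqrt{\frac{8\varepsilon}\lambda}=\frac{480\sqrt8}{\sqrt A}\,\beta H\le\bar\Lambda .
$$

Every step has $\eta_t\le1/(16\mu)\le T/4$. The steps of $[t_0,t_1)$ that begin after budget at least $T/2$ has been spent therefore have total budget at least $T/4$. One of them has $\Lambda_t\le4\bar\Lambda$. Take its index as $t_2$. ∎

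Note that $\lambda T\ge\lambda/(4\mu)\ge1$.

### C.4 Bounding the learning rates

The drift $\Lambda_t$ is measured only at the start of each step. The next lemma shows that a run cannot exploit this by taking long steps.

**Lemma 4.** *On the interval of Lemma 3, $Q\sum_{t\in I}\eta_t^2\le40\,T\bar\Lambda$.*

*Proof.* Square (17) and use $\lambda_t|v_{t,j}|\le2$:

$$
v_{t+1,j}^2\ge v_{t,j}^2-6\eta_t|v_{t,j}|+\eta_t^2\big(\mathbf 1\{j=i_t\}-q_j\big)^2 .
$$

For $j=i_t$, the last term is at least $\eta_t^2/4$, because $q_j\le1/2$. Multiply by $c_j$, recall that $c_j\ge Q$, and sum over $j$ and $t\in I$:

$$
\frac Q4\sum_{t\in I}\eta_t^2\le6\sum_{t\in I}\eta_t\Lambda_t+\sum_jc_jv_{t_2,j}^2\le6T\bar\Lambda+\frac{\Lambda_{t_2}}\lambda\le10\,T\bar\Lambda .\qquad∎
$$

### C.5 Counting the visits

**Lemma 5.** *Let $j\in\mathcal J$, and let $N_j$ be the number of visits to clients of group $j$. Then*

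$$
\beta\sqrt{q_j}\sum_{t\in I}\eta_t\le5\beta^2(2N_j+1)+q_j\sum_{t\in I}\eta_t^2+\sum_{t\in I}\eta_t|v_{t,j}| .
$$

*Proof.* Put $a_j=\beta\sqrt{q_j}$. Since $q_j\ge\vartheta$, we have $\lambda_ta_j\le q_j/2$. Call step $t$ *central* if $|v_{t,j}|\le a_j$. Every other step satisfies $a_j\eta_t\le\eta_t|v_{t,j}|$, so the last term covers those steps.

Split $I$ into maximal stretches whose steps either all use group $j$ or all avoid it. There are at most $2N_j+1$ stretches.

Consider a stretch that avoids $j$. By (17), a central step lowers $v_{t,j}$ by at least $\eta_tq_j/2$. Also, if $v_{t,j}<-a_j$, then

$$
v_{t+1,j}<-(1-\eta_t\lambda_t)a_j-\eta_tq_j<-a_j .
$$

The central steps of the stretch are therefore consecutive. Their starting points lie in an interval of length $2a_j$, so all but the last have total budget at most $4a_j/q_j$.

In a stretch that uses $j$, the same argument applies to $-v_{t,j}$, because $1-q_j\ge q_j$.

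If the last central step of a stretch has learning rate $\eta'$, then $a_j\eta'\le a_j^2/(4q_j)+q_j\eta'^2$. Since $a_j^2/q_j=\beta^2$, the central steps of that stretch contribute at most $5\beta^2+q_j\eta'^2$ to $a_j\sum\eta_t$. Summing over the stretches proves the lemma. ∎

### C.6 Proof of the strongly convex and general convex cases

Let $N_S$ be the number of visits to $S$, so that $\sum_{j\in\mathcal J}N_j\le N_S$. Sum Lemma 5 over $\mathcal J$, and apply Lemmas 3 and 4:

$$
\frac{\beta HT}2\le5\beta^2(2N_S+|\mathcal J|)+41\,T\bar\Lambda=5\beta^2(2N_S+|\mathcal J|)+\frac{\beta HT}4 .
$$

Therefore

$$
2N_S+|\mathcal J|\ge\frac{HT}{20\beta}=2\lambda T\frac H{\sqrt\vartheta}.
$$

By (14) and $\lambda T\ge1$, we have $|\mathcal J|\le\lambda TH/\sqrt\vartheta$. Hence

$$
N_S\ge\frac{\lambda T}2\cdot\frac H{\sqrt\vartheta}\ge\frac\lambda{8\mu}\cdot\frac H{\sqrt\vartheta}. \tag{19}
$$

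There are two cases.

- If $\lambda=L/8$, then $\vartheta=A\theta/8$. By (19), (14) and (7),
$$
N_S\ge\frac\kappa{192}\sum_{m\in S}b(p_m/\vartheta)\ge\frac{n(S)}{24A}.
$$
- If $\lambda=P\zeta_*^2/(4A\varepsilon)$, then (19), $H/\sqrt\vartheta\ge1$ and (13) give $N_S\ge n(S)/(32A)$.

This proves the strongly convex case.

For the general convex case, apply it with $\mu=8\varepsilon/D^2$. Then $L/\mu=LD^2/(8\varepsilon)\ge32$, and the conclusion holds with $c=1/(256A)$. ∎

## D Proofs of the remaining results

*Proof of Corollary 2.* The lower bound is Theorem 2 with $S=\{1\}$.

For the upper bound, give each client one visit with an independent uniform stamp and budget $\tilde\eta p_m$. The resulting order is a uniform permutation. The heavy-client argument of Lemma 2 applies with $\nu_m=1$ and with $p_1$ in place of $\theta$, since $p_m^2\le p_1p_m$. In addition, $U_n=0$. For every $\tilde\eta\le1/(18L)$, Lemma 1 therefore gives

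$$
\mathbb E[F(\bar x^R)-F^*]\le\frac{D^2}{\tilde\eta R}+30L\tilde\eta^2p_1\zeta_*^2+9\eta\sigma^2 .
$$

Take $\tilde\eta=\sqrt{\theta/p_1}/(18L)$ and $\eta=\min\{\tilde\eta,\varepsilon/(36\sigma^2)\}$. The last two terms then total at most $\varepsilon/2$.

In the general convex case, $R=\lceil2D^2/(\tilde\eta\varepsilon)\rceil$ rounds suffice. In the strongly convex case, use the logarithmically many restarts of Appendix B.3, with $\lceil8/(\mu\tilde\eta)\rceil$ rounds each. ∎

*Proof of Corollary 3.* By Corollary 1 and Theorem 2, it suffices to evaluate (4) with $\theta\asymp\varepsilon$. Put $m_0=\varepsilon^{-1/a}$. By (7), the sum has the order of

$$
\varepsilon^{-1/2}\sum_{m\le m_0}m^{-a/2}+\varepsilon^{-1}\sum_{m_0<m\le M}m^{-a}.
$$

The first term has the stated order in each of the three cases. The second is $\mathcal O(\varepsilon^{-1/a})$, which is never of larger order than the first. ∎

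*Proof of Proposition 1.* Let $r=\min\{D,\zeta_*/\mu\}$ and $x^0=0$. On the real line, take $F_m(x)=\frac\mu2(x-s_m)^2$. For $m\le2N$, let $s_m=\pm r/\sqrt{2Np_m}$ with independent uniform signs. For $m>2N$, let $s_m=0$.

Then $\sum_mp_ms_m^2=r^2$ and $x^*=\sum_mp_ms_m$. For every choice of signs, $|x^*|\le D$ and Assumption 3 holds.

Given everything that the algorithm has observed, the signs of the uncontacted clients remain independent and uniform. Each uncontacted $m\le2N$ adds

$$
p_m^2s_m^2\ge\frac{p_{2N}r^2}{2N}
$$

to the conditional variance of $x^*$. In expectation there are at least $N$ such clients. Any output $\hat x$ therefore satisfies

$$
\mathbb E[F(\hat x)-F^*]=\frac\mu2\,\mathbb E(\hat x-x^*)^2\ge\frac{\mu r^2p_{2N}}4 .
$$

Some fixed choice of signs attains at least this average. ∎

## E Related work and limitations

**Origins of the ideas.** The shift by $U_t$ in Lemma 1 follows the moving reference points of Mishchenko et al. (2020). The division of the upper bound into a recursion and a drift estimate follows Li and Lyu (2023). Equally spaced visits with a random phase are a form of systematic sampling (Madow, 1949). Square-root frequencies are classical in broadcast scheduling, where they minimize waiting time (Ammar and Wong, 1985).

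Asymmetric curvature was used to turn oscillation into bias by Rajput et al. (2020) and Cha et al. (2023). The cone in (15) plays that role here. Lemmas 4 and 5 replace their probabilistic estimates with a count that holds for each group of clients on every run.

**Limitations.**

1. Theorem 2 assumes that no client holds more than half the weight. Its constants are not optimized.
2. The matching upper bound requires $\varepsilon\le\zeta_*^2/L$.
3. The hard instance has dimension at most $\min\{M+1,|S|+4\}$. In much smaller dimension, orders that balance gradients across clients (Lu et al., 2022) may do better. The lower bound of Corollary 2 needs only dimension $5$.
4. Visits count transfers of the client-side model. The exchange of activations in Split Learning scales with the number of local steps.
5. Non-convex objectives are not treated.
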